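# Stationary variance of order 1/ln N at a globally stable equilibrium: Lower bounds for the evolutionary Moran process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Around a stable mixed equilibrium of a $2\times2$ game, the strategy frequencies in a population of size $N$ have variance of order $1/N$. We ask how much of this survives with more strategies, for the Moran process with reflecting boundaries. We construct a fixed matrix game whose mixed equilibrium is stable and attracts every interior orbit of the replicator dynamics at a power-law rate, but whose stationary variance is of order $1/\ln N$. Its payoffs are finely tuned, and its number of strategies is finite but not estimated. Among games with power-law attraction, this is the slowest possible decay up to the power of the logarithm. Negative semidefinite games with a globally stable mixed equilibrium always obey a power-law bound in $N$. Even there, explicit games with $2d+2$ strategies have mean square deviation of order $N^{-1/2^d}$.

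---

The replicator equation describes selection in an infinite population [1]. Its use for finite populations, such as the frequency dependent Moran process [2], rests on the expectation that a large population stays close to a stable equilibrium. Claussen and Traulsen [3] computed the stationary distribution of this process exactly for $2\times2$ games. They found a binomial law at the mixed equilibrium of an anticoordination game, non-Gaussian laws at boundary equilibria, and different powers of $N$ for the variance. With more strategies there is a Langevin description [4], but detailed balance generally fails [5].

General theory shows that the stationary distribution concentrates at a global attractor, without giving a rate [6]. If the attractor is an exponentially stable point, the fluctuations are Gaussian and the mean square deviation is $O(1/N)$ [7–9]. Without exponential stability, smaller powers of $N$ occur, as in flat potential wells [8,10]. That mechanism is unavailable inside the simplex of a matrix game, where a zero eigenvalue forces a whole line of equilibria.

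Logarithms of the noise level are known from heteroclinic cycles [11,12], but there the attractor is a cycle rather than a stable point. Logarithmic deterministic excursions near polynomial sinks were recently studied in [13]. Matrix games can also imitate general vector fields [14]. Those embeddings typically carry conserved quantities, so they do not preserve asymptotic stability.

*To find out* how broad the fluctuations around a globally stable mixed equilibrium can be, we proceed in two steps. We first treat an explicit family that extends the anticoordination game. We then place a heteroclinic cycle among the amplitudes of three small oscillations about the equilibrium, and show that demographic noise keeps it running.

*Moran process for $n\times n$ games.—* Let $A$ be a payoff matrix with positive entries, and let $x_i=k_i/N$ be the frequency of strategy $i$. An individual of type $i$ replaces one of type $j\ne i$ with probability

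$$
T_{ij}=\frac{x_i\pi_i}{\sum_l x_l\pi_l}\,x_j,\qquad \pi_i=\frac{N(Ax)_i-A_{ii}}{N-1}.
$$

We make the boundary reflecting by suppressing any step that would remove the last individual of a type. For $n=2$ the stationary law is then the rare-mutation law of [3], conditioned on both types being present.

Throughout, $\mathbb P$ and $\mathbb E$ refer to the stationary law and $N$ is large. The positive constants $c,C$ do not depend on $N$. With $N$ steps per unit time, the deterministic limit is the flow $\varphi_t$ of

$$
X_i(x)=x_i\,\frac{(Ax)_i-x\cdot Ax}{x\cdot Ax}.
$$

We write $Xf$ for the derivative of $f$ along $X$. An interior rest point $x^*$ is *globally stable* if it is Lyapunov stable and attracts the whole interior of the simplex. Put

$$
\Delta_N=\mathbb E|x-x^*|^2 .
$$

A game is *negative semidefinite* if $u\cdot Au\le0$ whenever $\sum u_i=0$. These are the stable games of [15].

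**Theorem 1.** (a) If a negative semidefinite game has a globally stable interior equilibrium, then $\Delta_N=O(N^{-\alpha})$ for some $\alpha>0$.

(b) For every $d\ge1$, the game (3) below is of this kind, has $2d+2$ strategies, and satisfies $\Delta_N\asymp N^{-1/2^d}$.

**Theorem 2.** (a) If $x^*$ is globally stable and $|\varphi_t(x)-x^*|\le Ct^{-\alpha}$ uniformly near $x^*$, then $\Delta_N=O((\ln N)^{-2\alpha})$.

(b) There is a positive payoff matrix that satisfies these hypotheses with $\alpha=1/8$ and has

$$
\Delta_N\asymp\sum_i\operatorname{Var}x_i\asymp\frac1{\ln N}.
$$

For this game, every subsequential limit law of $\sqrt{\ln N}\,(x-x^*)$ is centered, has compact support and has no atom at zero. In particular, it is not Gaussian.

*Localization near the equilibrium.* We first show that the boundary plays no role.

**Lemma 1.** If $x^*$ is globally stable, then $\mathbb P(x\notin U)\le e^{-cN}$ for each neighborhood $U$ of $x^*$, with $c$ depending on $U$.

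*Proof.* Start the chain in a compact subset of the interior. By the Azuma and Gronwall inequalities, it follows $\varphi_t$ for a fixed time and to a fixed accuracy, except with exponentially small probability [6].

Choose a closed ball $B$ about $x^*$ whose forward orbits stay in a compact subset of the interior of $U$. Choose a time at which $B$ is mapped into the ball of half the radius. Iteration shows that a chain started in $B$ leaves $U$ before time $t$ with probability at most $C(1+t)e^{-c_0N}$.

From an arbitrary state, let each rare type repeatedly replace the most abundant one until all $k_i\ge m=\lceil\delta N\rceil$. A step from $k_i=k$ has probability at least $ck/N$. The whole path therefore has probability at least

$$
(c^m m!/N^m)^n\ge(c\delta/e)^{nm}\ge e^{-c_0N/4}
$$

if $\delta$ is small. From its endpoint, $B$ is reached in bounded time with probability at least $1/2$. So by time $e^{c_0N/2}$, except with exponentially small probability, the chain has visited $B$ and has remained in $U$ since. ∎

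From now on $U$ is a small neighborhood of $x^*$, which we may shrink finitely often, and $\langle f\rangle=\mathbb E[f;\,x\in U]$. Let $\mathcal Lf$ be $N$ times the expected change of $f$ in one step. If $f$ is defined near $\overline U$ and bounded by a power of $N$, stationarity and Lemma 1 give

$$
\langle\mathcal Lf\rangle=O(e^{-cN}).\tag{1}
$$

Let $\zeta(x)$ be a $C^2$ submersion, for instance a chart of the simplex. For a smooth function $f$ of $\zeta$, Taylor's formula gives

$$
\mathcal Lf=Xf+N^{-1}\operatorname{tr}(S\nabla^2f)+O\big(N^{-1}|\nabla f|+N^{-2}\|\nabla^3f\|\big).\tag{2}
$$

The last norm is a supremum over a ball of radius $C/N$. The matrix $2S/N^2$ is the second moment of one jump of $\zeta$, so $S$ is bounded and uniformly positive definite on $U$.

Theorem 2(a) follows at once. Run the stationary chain for a time $t=\theta\ln N$. By Lemma 1 it stays in $U$, except with exponentially small probability. The Doob and Gronwall inequalities give $\mathbb E|x(t)-\varphi_t(x(0))|^2\le Ce^{Ct}/N$, which is $O(N^{-1/2})$ for small $\theta$. Hence $\Delta_N\le Ct^{-2\alpha}$.

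*Negative semidefinite games.* Let $Y=(x\cdot Ax)X$ be the usual replicator field, with flow $\psi_t$. The relative entropy $H=\sum x_i^*\ln(x_i^*/x_i)$ satisfies $YH=(x-x^*)\cdot A(x-x^*)\le0$. The analytic function $W=\int_0^1H\circ\psi_t\,dt$ therefore has

$$
YW=H\circ\psi_1-H\le0 .
$$

If $YW(x)=0$, then by analyticity $H$ is constant on the whole orbit of $x$, and global stability forces $x=x^*$.

By the Łojasiewicz inequality [16], a nonnegative analytic function with an isolated zero dominates a power of the distance to it. Thus $YW\le-c|x-x^*|^\gamma$ on $U$ for some $\gamma\ge2$. Equations (1) and (2) give $\langle|x-x^*|^\gamma\rangle=O(1/N)$, which proves Theorem 1(a).

*A ladder of games.* Divide $2d+2$ strategies into groups $B_0,\dots,B_{d+1}$ of sizes $1,2,\dots,2,1$. For $0\le j\le d$, let the vector $f_j$ equal $1$ on $B_0\cup\dots\cup B_j$, equal $-1$ on $B_{j+1}$, and vanish elsewhere. For $1\le j\le d$, let $e_j$ equal $\pm1$ on the two members of $B_j$ and vanish elsewhere. Put

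$$
A=4\cdot\mathbf 1\mathbf 1^{\mathsf T}-f_0f_0^{\mathsf T}+\sum_{j=1}^d\omega_j\big(e_jf_j^{\mathsf T}-f_je_j^{\mathsf T}\big),\tag{3}
$$

where $\omega_d=\sqrt2$ and all other $\omega_j=1$. This matrix has positive entries and defines a negative semidefinite game. For $d=0$ it is the anticoordination game of [3] with a background fitness.

Use the coordinates $\xi_j=f_j\cdot x$ and $\eta_j=e_j\cdot x$. They all vanish at the point $x^*$ that gives mass $2^{-d-1}$ to $B_0$ and mass $2^{j-d-2}$ to $B_j$ for $j\ge1$, split equally within groups. A second set of coordinates is defined by

$$
\ln(x/x^*)=\sum\alpha_je_j+\sum\beta_jf_j-H\,\mathbf 1 .
$$

Then $dH=\sum\eta_j\,d\alpha_j+\sum\xi_j\,d\beta_j$, and along $Y$,

$$
\dot\alpha_j=\omega_j\xi_j,\quad \dot\beta_j=-\omega_j\eta_j\ \ (j\ge1),\qquad \dot\beta_0=-\xi_0,\qquad \dot H=-\xi_0^2.\tag{4}
$$

For any vector $g$, the derivative $Y(g\cdot x)$ is the covariance of $g$ and $Ax$ under $x$. If $g\in\{e_i,f_i\}$ and $j>i$, the entrywise products are $gf_j=g$ and $ge_j=0$, with the one exception $f_{j-1}e_j=-e_j$.

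To prove global stability, consider a complete orbit in a compact part of the interior on which $\xi_0\equiv0$. If all $\xi_i,\eta_i$ with $i<j$ vanish on it, the product rules give $0=\dot\xi_{j-1}=-\omega_j\xi_j\eta_j$. Since $\eta_j$ is $\tanh\alpha_j$ times the mass of $B_j$, we get $\alpha_j\dot\alpha_j\equiv0$. So $\alpha_j$ is constant and $\xi_j\equiv0$. Boundedness of $\beta_j$ then forces $\eta_j\equiv0$. By induction the orbit is $x^*$, and LaSalle's principle applies.

For the upper bound, give $\xi_j$ and $\eta_j$ the weight $2^{d-j}$ and set $\gamma=2^{d+1}$. Let $\|x\|$ be the maximum of $|\text{coordinate}|^{1/\text{weight}}$ over these coordinates. Let $\mathcal F_m$ be the ideal of analytic germs all of whose monomials have weight at least $m$.

The product rules show that $Y\mathcal F_m\subset\mathcal F_m$. Up to terms of higher weight, $Y$ equals the field $Y_0$ given by

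$$
\dot\xi_0=-2^{-d}\xi_0-\omega_1\xi_1\eta_1,\qquad
\dot\xi_j=-2^{j-d}\omega_j\eta_j-\omega_{j+1}\xi_{j+1}\eta_{j+1},\qquad
\dot\eta_j=2^{j-d-2}\omega_j\xi_j,
$$

where $\omega_{d+1}=0$. Each oscillator drives the one below it quadratically, and only $\xi_0$ is damped.

Solutions of $Y_0$ are analytic on all of $\mathbb R$, and $\xi_0\equiv0$ forces a solution to vanish. Indeed, inductively $\xi_j\eta_j\equiv0$, so $\eta_j$ is constant and $\xi_j\equiv0$. For $j=d$ this gives $\eta_d=0$. For $j<d$, a nonzero $\eta_j$ would make $\eta_{j+1}^2$ a nonconstant affine function on $\mathbb R$, which is impossible.

Under weighted dilations $Y$ converges to $Y_0$. Compactness of the weighted unit sphere therefore gives

$$
-YW=\int_0^1\xi_0(\psi_tx)^2\,dt\ge c\|x\|^\gamma
$$

near $x^*$. As before,

$$
\langle\|x\|^\gamma\rangle\le C/N.\tag{5}
$$

Since $|x-x^*|\le C\|x\|$, we obtain $\Delta_N\le CN^{-2/\gamma}$.

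For the lower bound we construct the action of the top oscillator $z=(\xi_d,\eta_d)$, as in the theory of adiabatic invariants. Work in the finite-dimensional algebra of complex germs modulo $\mathcal F_{\gamma+1}$. The eigenvalues of the derivation $Y$ on it are sums of the numbers $-2^{-d}$ and $\pm i\,2^{j-d-1}\omega_j$. Each lies in $\mathbb Q(i)+im/\sqrt2$ for a unique integer $m$, which we call its charge.

Charges add when generalized eigenvectors are multiplied. Hence the operator $Z$ that multiplies the part of charge $m$ by $im$ is a derivation. Both $Z$ and the projection $[\cdot]_0$ onto charge zero are polynomials in $Y$, and $[Zf]_0=0$ for all $f$. Define

$$
K=-\sum_{j\ge1}\omega_j^{-1}[\alpha_jZ\beta_j]_0 .
$$

Using (4) and $[\alpha_jZ\eta_j]_0=-[\eta_jZ\alpha_j]_0$, we find

$$
YK=-[ZH-\xi_0Z\beta_0]_0=[\xi_0Z\beta_0]_0 .
$$

Now $YZ\beta_0=-Z\xi_0\in\mathcal F_{\gamma/2}$. On nonzero charges, $Y$ has an inverse that is a polynomial in $Y$, so $Z\beta_0\in\mathcal F_{\gamma/2}$. Its part of weight $\gamma/2$ vanishes on $\{z=0\}$, because that subspace is invariant under $Y_0$ and polynomials on it have charge zero.

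The linearization of $Y$ is block diagonal, so the quadratic part of $K$ is that of a positive multiple of $[\alpha_d^2]_0$. A real polynomial representative of $K$ thus satisfies

$$
K=K_2(z)+O(|x-x^*|^3),\qquad |XK|\le C\big(|z|\,\|x\|^{\gamma-1}+\|x\|^{\gamma+1}\big),\tag{6}
$$

where $K_2$ is a positive definite quadratic form in $z$.

Put $\epsilon=N^{-1/\gamma}$, and suppose that $\Delta_N=o(\epsilon^2)$ along a subsequence. Take $\phi\in C_c^\infty(\mathbb R)$ with $\phi'(0)=1$. Applying (1), (2) and (5) to $\phi(K/\epsilon^2)$ gives

$$
\big\langle N\phi'\,XK+\phi'\operatorname{tr}(S\nabla^2K)+\epsilon^{-2}\phi''\,\nabla K\cdot S\nabla K\big\rangle=o(1).
$$

The third term has mean $O(\Delta_N/\epsilon^2)=o(1)$. The second has mean at least $c>0$, because $K/\epsilon^2\to0$ in probability.

Where $\phi'\ne0$, (6) gives $|z|\le\min(|z|,C\epsilon)+C\|x\|^{3/2}$. By Hölder's inequality and (5), the mean of the first term is at most

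$$
C(\Delta_N/\epsilon^2)^{1/\gamma}+CN\langle\|x\|^{\gamma+1/2}\rangle
$$

in absolute value. This tends to zero by (5) and Lemma 1. The contradiction proves Theorem 1(b). The symbols of this example are now free for other uses.

*Three competing oscillators.* Let $\zeta=(\zeta_1,\zeta_2,\zeta_3)\in(\mathbb R^2)^3$, with indices modulo 3. Define

$$
I_j=|\zeta_j|^2,\qquad r=I_1+I_2+I_3,\qquad p_j=I_j/r,
$$

$$
P=p_1p_2+p_2p_3+p_3p_1,\qquad \Pi=p_1p_2p_3,\qquad D=1-3P,\qquad Q=P-18\Pi .
$$

The function $D$ is $3/2$ times the squared distance from $p$ to the barycenter. At the barycenter, $Q=-1/3$. For a constant $\kappa\in(0,1]$ to be fixed shortly, put

$$
g_j=r^2(p_{j-1}-2p_{j+1}+P)+\kappa r^3Q .
$$

This is a polynomial in $I$. Call a $C^1$ vector field *admissible* on $\{r\le r_0\}$ if it satisfies there

$$
\dot I_j=I_j(g_j-\beta_jr^4)\tag{7}
$$

for some functions $\beta_j(\zeta)\in[1,3]$.

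Write $\beta=\sum p_j\beta_j$, and let a prime denote $d/d\theta=r^{-2}d/dt$. Then

$$
\dot r=r^4(\kappa Q-\beta r),\qquad
p_j'=p_j\big[p_{j-1}-2p_{j+1}+P-(\beta_j-\beta)r^2\big],\qquad
(\ln\Pi)'=-D+O(r^2).\tag{8}
$$

The proportions $p$ follow a rock–paper–scissors dynamics with an attracting boundary cycle [11]. Each switch between oscillators increases $r$, while $r$ decays between switches. Without noise the switches become ever rarer. With noise they should recur at intervals $\theta\sim\ln N$, which suggests the balance $r\sim1/\ln N$.

Since $|\beta_j-\beta|\le2(1-p_j)$, we have $p_j'=O(P)$. For $r\le1/2$ we also have $p_{j-1}'\ge P/2-4p_j$. Using $-p\ln p\le1/e$, we obtain

$$
\sum_jp_{j-1}'y_j\ge\frac P2\sum_jy_j-5\qquad\text{whenever }0\le y_j\le-\ln p_j.\tag{9}
$$

**Lemma 2.** There is $r_*\in(0,1/2]$, independent of $\kappa$, with the following property. If a field is admissible on $\{r\le r_0\}$ and $r(0)\le\min(r_*,r_0/2)$, then $r(t)\le2r(0)$ and $r(t)\le Ct^{-1/4}$ for all $t>0$.

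*Proof.* Assume first that $\Pi>0$. Put $y_j=-\ln p_j$, $\Lambda=\sum y_j\ge\ln27$ and $\psi=\sum p_{j-1}y_j/\Lambda\in[0,1]$. Since $y_j'=O(1)$, (9) gives $Q-2\psi'\le C/\Lambda$.

For small $r$, the left side is negative near the barycenter. Elsewhere $D\ge c$. Hence

$$
Q\le2\psi'+CD/\Lambda=(2\psi+C\ln\Lambda)'+O(r^2).
$$

The variable $s=1/r$ obeys $s'=\beta r-\kappa Q$, and $|\Lambda'|\le2$. So while $r$ is small,

$$
s(\theta)\ge s_0-2-C\ln(1+\theta)+\tfrac12\int_0^\theta r .
$$

By continuity this also holds when $\Pi=0$.

While $s_0/2\le s\le2s_0$, the last term is at least $\theta/(4s_0)$. For large $s_0$, the right side then stays above $s_0/2$ and exceeds $2s_0$ at $\theta=8s_0^2$. So $s$ doubles within time $t\le32s_0^4$, without first halving. Iterating proves the lemma. ∎

We fix $\kappa=r_*$. Since $Q\le1/3$, an admissible field then has $\dot r<0$ wherever $r\ge r_*$.

*Realization by a matrix game.* We now produce (7) on the center manifold of a globally stable equilibrium. The idea of prescribing jets on a center manifold is familiar from parabolic equations [17]. Here we must also control the global dynamics and keep the subspaces $\zeta_j=0$ exactly invariant.

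**Lemma 3.** There is a positive payoff matrix with a globally stable interior equilibrium $x^*$, and there are $C^2$ coordinates $(\zeta,y)$ centered at $x^*$, in which

$$
X\zeta=\tau\,\hat F(\zeta),\qquad Xy=\tau\,B(\zeta,y)\,y .
$$

Here $\tau(x)>0$ is smooth, $\hat F$ is admissible near $0$ with invertible linear part, and $B$ is continuous. The spectrum of $B(0,0)$ lies in the open left half-plane.

*Proof.* Scalar functions and products of vectors are taken entrywise. The group $\Gamma=\{\pm1\}^3$ acts on $w\in(\mathbb R^2)^3$ by changing the signs of the three blocks. Let $J$ rotate each block by a right angle.

**Step 1: a target field.** Use the smooth coordinates $\zeta=\operatorname{sgn}(w)\sqrt{\ln\cosh w}$. The field $J\tanh w$ conserves each $I_j$.

Let $E_j$ be the smooth field with entries $\coth w_k\,\ln\cosh w_k$ in block $j$ and zero elsewhere, so that $E_jI_j=I_j$. Take a smooth cutoff $\chi(r)\in[0,1]$ equal to $1$ for $r\le1$ and to $0$ for $r\ge2$. Put

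$$
G_*=\chi\sum_j(g_j-2r^4)E_j-(1-\chi)\tanh w .
$$

This field is $\Gamma$-equivariant, and $G_*r\le-c$ on $\{r\ge1\}$.

Suppose that an equivariant field $G$ has the same 8-jet at $0$ as $G_*$, and is within $\eta$ of it in $C^9$ on $\{r\le r_0\}$, where $r_0\le1$. By symmetry, block $j$ of $G-G_*$ vanishes when $I_j=0$. It is therefore $O(\eta\sqrt{I_j}\,r^4)$. If $\eta$ is below an absolute constant $\eta_0$, it follows that $\delta^{-1}J\tanh w+G$ is admissible on $\{r\le r_0\}$ for every $\delta>0$.

**Step 2: sums of logarithms.** Consider maps on the cube $[-1,1]^6$ of the form

$$
\Phi(z)=\sum_mK_m\ln(1+\ell_m(z))=K\ln(1+\ell(z)).
$$

The sum is finite, $K_m\in\mathbb R^6$, and the linear forms satisfy $|\ell_m(z)|\le|z|_\infty/8$. We require $\Gamma$ to act on the indices so that $K_{\gamma m}=\gamma K_m$ and $\ell_{\gamma m}=\ell_m\circ\gamma$.

These maps form a linear space that is $C^9$-dense among the smooth equivariant maps. To see this, note that difference quotients of $\ln(1+t\ell)$ at $t=0$ converge to nonzero multiples of all positive powers of $\ell$. Such powers span the polynomials vanishing at $0$. It remains to apply the Weierstrass theorem and average over $\Gamma$.

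For small $\delta$, the equation $w=\operatorname{artanh}z+\delta\Phi(z)$ has a unique solution $z=Z(w)$, the fixed point of the contraction $z\mapsto\tanh(w-\delta\Phi(z))$. This solution is smooth in $(w,\delta)$ and globally Lipschitz in $w$. Define $F$ and $G$ by

$$
F=(J-\delta)Z(w)=J\tanh w+\delta G .
$$

Then $G$ is smooth up to $\delta=0$, and

$$
G=-\tanh w-J\big(\operatorname{sech}^2w\;\Phi(\tanh w)\big)+O(\delta),\tag{10}
$$

uniformly on $\mathbb R^6$ and in $C^9$ on compact sets.

Because $G_*+\tanh w$ has compact support, the main term of (10) equals $G_*$ for some smooth equivariant map $\Phi_*$ on the closed cube. By density, choose sums of logarithms $\Phi^i$ whose 8-jets form a basis of the equivariant 8-jets. Choose another such sum $\Phi_0$ that is $C^9$-close to $\Phi_*$. After a small correction by the $\Phi^i$, it has the same 8-jet as $\Phi_*$. Put $\Phi_\mu=\Phi_0+\sum\mu_i\Phi^i$.

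At $\delta=0$, the 8-jet of $G$ is an invertible affine function of $\mu$. The implicit function theorem gives $\mu_\delta\to0$ for which $G$ and $G_*$ have equal 8-jets, with the $\mu$-derivative still invertible.

If $\Phi_0$ is close enough to $\Phi_*$ and $\delta$ is small, this $G$ is within $\eta_0/2$ of $G_*$ in $C^9$ on $\{r\le1\}$. Since $\nabla_wr$ is bounded, we also have $Fr\le-c\delta$ on $\{r\ge1\}$. By Step 1 and Lemma 2, the origin is globally asymptotically stable for $F$.

**Step 3: a Lotka–Volterra system.** Introduce positive vectors $a,b\in\mathbb R^6$ and $u=(u_m)$. Set

$$
\sigma=a+b-1,\qquad d=a-b,\qquad q=1+\ell(d)-u,\qquad v=\varepsilon(J-\delta)d-\delta Kq,
$$

where $K$ and $\ell$ belong to $\Phi_\mu$. Consider the system

$$
\varepsilon\dot a=a(-\sigma+v),\qquad \varepsilon\dot b=b(-\sigma-v),\qquad \varepsilon\dot u=uq.\tag{11}
$$

Its per capita growth rates are affine, and it has the rest point $a=b=1/2$, $u=1$. It is equivariant when $\Gamma$ exchanges $a$ and $b$ blockwise and permutes the $u_m$.

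With $z=d/(1+\sigma)$ and $w=\operatorname{artanh}z+\delta K\ln u$, we have exactly

$$
\dot w=(J-\delta)d,\qquad
\varepsilon\dot\sigma=(1+\sigma)(-\sigma+zv),\qquad
\varepsilon\dot q=-uq+\ell\big((1+\sigma)v-\sigma d\big).\tag{12}
$$

Let $M$ be the largest of the numbers $1+\sigma_k$ and $u_m$. For small $\delta$ and $\varepsilon$, we have $|v|_\infty\le\max(M,2)/16$. If $M\ge2$, any variable attaining $M$ has logarithmic derivative at most $-3/(4\varepsilon)$. Once $M\le2$, any of these variables that is at most $1/2$ has logarithmic derivative at least $1/(4\varepsilon)$. So all of them eventually lie in $[1/2,2]$.

In that region $|v|\le C(\delta|q|+\varepsilon)$, with $C$ independent of $\delta$ and $\varepsilon$. Put $V=|q|^2+C_1|\sigma|^2$, choosing first $C_1$ large and then $\delta$ small. Equation (12) gives

$$
\varepsilon\dot V\le-V/2+C\varepsilon^2.\tag{13}
$$

We now fix $\delta$. Eventually $\sigma$ and $q$ are $O(\varepsilon)$, so that $w=\operatorname{artanh}z+\delta\Phi_\mu(z)+O(\varepsilon)$. It follows that $d=Z(w)+O(\varepsilon)$. With $F$ the field at $\mu=\mu_\delta$, we obtain, uniformly in $w$,

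$$
\dot w=F(w)+O(\varepsilon+|\mu-\mu_\delta|).
$$

For small errors, $\{r\le1\}$ is absorbing. The field $F$ attracts this set uniformly to $0$, and Gronwall's inequality compares the two flows over any fixed time. Hence, if $\varepsilon$ and $\mu-\mu_\delta$ are small enough, every positive solution eventually remains in any prescribed neighborhood of the rest point.

**Step 4: tuning the center manifold.** Near the rest point, $(w,\sigma,q)$ are coordinates. Use the time $t/\varepsilon$ and treat $\varepsilon,\mu$ as parameters. At $\varepsilon=0$, the set $\sigma=q=0$ consists of rest points, and by (13) the transverse linearization is stable.

The center manifold theorem with parameters and symmetry [18] gives an equivariant, locally invariant graph of $(\sigma,q)$ over a fixed neighborhood of $w=0$. The graph is $C^{11}$ in $(w,\varepsilon,\mu)$. It contains all nearby rest points, so it vanishes at $\varepsilon=0$. Every solution that stays in a fixed neighborhood of the rest point is asymptotic to a solution on the graph.

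The reduced field $\dot w=(J-\delta)d$ is therefore $C^{11}$ in $(w,\varepsilon,\mu)$, and at $\varepsilon=0$ it is the family of Step 2. The implicit function theorem gives $\mu(\varepsilon)\to\mu_\delta$ for which its 8-jet equals that of $F$. By Step 1, for small $\varepsilon$ the reduced field divided by $\delta$ is admissible on a fixed set $\{r\le r_0\}$. Call this field $\hat F$.

Lemma 2 gives $\hat F$ a basin independent of $\varepsilon$. Together with Step 3, this shows that all positive solutions of (11) converge to the rest point when $\varepsilon$ is small. Fix such an $\varepsilon$.

The reduction theorem [19] states that near an equilibrium of a smooth field without unstable eigenvalues, there are coordinates of any prescribed finite smoothness with the following properties. The center variables obey a closed equation, and the stable variables obey $\dot y=By$, where the matrix function $B$ is stable at the equilibrium.

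Our graph is tangent to the center subspace, since $\hat F$ has linear part $J/\delta$. The center variables therefore restrict to a chart on it, and we may reparametrize them to agree with $\zeta$ there. This gives the required local form. Lyapunov stability then follows from Lemma 2.

**Step 5: the game.** We use Hofbauer's correspondence [1, Sec. 7.5]. Write (11) as $\dot\nu_i=\nu_i(A_{i0}+\sum_{j\ge1}A_{ij}\nu_j)$ and put $A_{0j}=0$ for all $j\ge0$. Add one constant to all entries to make them positive. Along $X$, the ratios $\nu_i=x_i/x_0$ obey (11) multiplied by $x_0/(x\cdot Ax)$. The lemma follows with $\tau=\delta x_0/(x\cdot Ax)$. ∎

For this game, Lemmas 2 and 3 give $|\varphi_t(x)-x^*|\le Ct^{-1/8}$ near $x^*$. By the rescaling in [3], a background fitness changes only $\tau$. The result below therefore holds at every positive intensity of selection.

*Fluctuations sustained by the cycle.* It remains to estimate the stationary law of this game. Applying (1) and (2) to a quadratic Lyapunov function for $B(0,0)$ gives

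$$
\langle|y|^2\rangle=O(1/N),\qquad\text{while}\qquad |x-x^*|^2\asymp r+|y|^2.\tag{14}
$$

It thus suffices to study $r$. Put $\lambda=\ln N$. All gradients below are taken in $\zeta$.

**Lemma 4.** There is a constant $k$ such that, outside an event of probability $O(N^{-7})$, either $r<N^{-0.3}$ or $\Pi\le N^{-1/k}$.

*Proof.* Let $f=r^a\Pi^k$ with $a=300$ and $k\ge a$. We have $Q\le-1/4+CD$. For small $U$, (8) therefore gives $Xf\le-cr^2Df$.

Consider the set $\Omega=\{Nr^3\Pi\ge M_1\}$, with $M_1$ large. There $\min_jI_j\ge M_1/(Nr^2)$, so one jump changes each $I_j$ by a factor $1+o(1)$.

Where $D=0$, the function $\ln\Pi$ is maximal. Its Hessian there is negative semidefinite, with trace at most $-c/r$. For small $D$, it follows that

$$
\operatorname{tr}(S\nabla^2f)\le\frac fr\big(Ca^2-ck+Ck\sqrt D+Ck^2D\big),
$$

with $c,C$ independent of $k$. Choose $k$, and then $D_0>0$, so that the bracket is at most $-2$ for $D\le D_0$. For small $U$, the error term in (2) is at most $f/(Nr)$ on this part of $\Omega$.

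On the part where $D>D_0$, all terms of (2) other than $Xf$ are $O(f/(N\min_jI_j))=O(r^2f/M_1)$. For large $M_1$ the drift dominates them. Hence $\mathcal Lf\le-f/N$ throughout $\Omega$.

Outside $\Omega$, the Lipschitz function $r^3\Pi=I_1I_2I_3$ is $O(1/N)$ both before and after a jump. Since $f\le(r^3\Pi)^{100}$, we have $f=O(N^{-100})$ and $\mathcal Lf=O(N^{-99})$ there. Equation (1) now gives $\langle f\rangle=O(N^{-98})$. If both alternatives of the lemma fail, then $f\ge N^{-91}$, and Markov's inequality finishes the proof. ∎

Our remaining test functions are bounded by $N$. The exceptional event thus contributes $O(N^{-5})$ to (1), and we discard it.

For $r\ge N^{-0.3}$ we then have $\min p_j\le N^{-1/(3k)}$. Since $\Pi\le P\min p_j$, this gives $P/2\le Q\le P$. By (2) and (8),

$$
c/N+r^4(cP-Cr)\le\mathcal Lr\le C/N+r^4(CP-cr).\tag{15}
$$

The following function allows us to replace $P$ by $1/\lambda$. For a large constant $M$, put

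$$
\xi_j=\sqrt{N/M}\;r\,\zeta_j,\qquad h_j=\ln(1+|\xi_j|^2),\qquad \Psi=\frac{r^2}{\lambda}\sum_jp_{j-1}h_j .
$$

It measures how far the next oscillator in the cycle has risen above the noise. It is smooth in $\zeta$, and on $U$ we have $0\le h_j\le\lambda$ and $0\le\Psi\le r^2$.

**Lemma 5.** If $r<N^{-0.3}$, then $\mathcal L\Psi=o(1/N)$ uniformly. If $r\ge N^{-0.3}$ and $\Pi\le N^{-1/k}$, then

$$
r^4(c/\lambda-CP-Cr^2)\le\mathcal L\Psi\le r^4(C/\lambda-cP+Cr^2).\tag{16}
$$

*Proof.* Put $\omega=\sqrt N\,r+r^{-1/2}$. The chain rule gives $\nabla^ih_j=O(\omega^i)$ and $\nabla^i\Psi=O(r^2\omega^i)$ for $1\le i\le3$. Equation (7) gives $X\Psi=O(r^4)$. These bounds and (2) prove the first claim.

Now let $r\ge N^{-0.3}$, and put $t_j=|\xi_j|^2/(1+|\xi_j|^2)$. From (8),

$$
p_{j-1}h_j'=p_{j-1}t_j\big(1+O(r)\big)+O(P).
$$

Differentiating the factor $r^2$ contributes $O(r^5P+r^6)$ to $X\Psi$.

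For the noise term, let $\mathbb 1_j$ be the projection onto block $j$. Then

$$
\nabla^2h_j=\frac{Nr^2}{M}\left[\frac{2\,\mathbb 1_j}{1+|\xi_j|^2}-\frac{4\,\xi_j\xi_j^{\mathsf T}}{(1+|\xi_j|^2)^2}\right]+O\big(\sqrt{Nr}+1/r\big).
$$

Let $n_j$ be the trace of $S$ times the bracket. It satisfies $c-Ct_j\le n_j\le C$, with constants independent of $M$.

All other contributions to (2) are $O(r^4(Nr^3)^{-1/2})=O(r^4N^{-0.05})$. These are the displayed remainder, the noise terms in which a derivative falls on $r^2p_{j-1}$, and the error in (2). Altogether,

$$
\frac{\mathcal L\Psi}{r^4}=\frac\tau\lambda\sum_jp_{j-1}'h_j+\frac1\lambda\sum_jp_{j-1}\Big[\tau t_j(1+O(r))+\frac{n_j}M\Big]+O\Big(\frac P\lambda+rP+r^2+N^{-0.05}\Big).
$$

For large $M$, each square bracket lies between two positive constants. Thus noise supplies the growth when $t_j$ is small, and selection supplies it otherwise.

The first term is at least $-CP$, because $p_j'=O(P)$ and $h_j\le\lambda$. This proves the lower bound.

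For the upper bound, put $y_j=\ln(1+Nr^3/M)-h_j$. Then $0\le y_j\le-\ln p_j$ and

$$
y_j\ge-\ln\big(p_j+M/(Nr^3)\big).
$$

The smallest $p_j$ therefore has $y_j\ge c\lambda$. Since $\sum p_j'=0$, (9) yields

$$
\sum_jp_{j-1}'h_j=-\sum_jp_{j-1}'y_j\le5-c\lambda P .
$$

For small $U$ and large $N$, the negative term absorbs $O(P/\lambda+rP)$. ∎

Fix a small constant $\eta>0$ and set $R_-=r+\eta\Psi$ and $R_+=r+\Psi/\eta$. Both are comparable to $r$. After shrinking $U$, (15) and (16) give

$$
\mathcal LR_-\ge\frac cN+\frac{cr^4}\lambda-Cr^5,\qquad
\mathcal LR_+\le\frac CN+\frac{Cr^4}\lambda-cr^5.\tag{17}
$$

These bounds also hold for $r<N^{-0.3}$, where $r^4=o(1/N)$ and $\mathcal Lr\asymp1/N$.

Since $|\nabla\Psi|\le C(r^{3/2}+\sqrt N\,r^3/\lambda)$, every jump of $R_\pm$ satisfies

$$
N\,(\text{jump})^2\le C\big(r/N+r^6/\lambda^2+N^{-3}\big).\tag{18}
$$

To bound $r$ from below, put $\rho=N^{-0.22}$. The jumps of $R_-$ are $o(\rho)$, so Taylor's formula and (18) give

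$$
\mathcal L\big[-(R_-+\rho)^{-4}\big]\ge\frac{4}{(R_-+\rho)^5}\Big[\mathcal LR_--\frac{Cr}{N(r+\rho)}-Cr^5-o(1/N)\Big].
$$

If $r/\rho$ is below a small constant, the term $c/N$ in (17) absorbs the fraction inside the bracket. Otherwise $r^4\ge cN^{-0.88}$, and the term $cr^4/\lambda$ absorbs it. Equation (1) therefore gives

$$
\Big\langle\frac{1/N+r^4/\lambda}{(r+\rho)^5}\Big\rangle\le C .
$$

The integrand is at least $cN^{0.1}$ for $r\le\rho$, and at least $c/t$ for $\rho\le r\le t/\lambda$. Hence, for every $t>0$,

$$
\mathbb P\big(x\in U,\ r\le t/\ln N\big)\le C(t+N^{-0.1}).\tag{19}
$$

To bound $r$ from above, fix an integer $m\ge3$. By (18),

$$
\mathcal LR_+^m\le mR_+^{m-1}\mathcal LR_++C_m\big(1/N+R_+^{m+4}/\lambda^2\big).
$$

Equations (1) and (17) then give

$$
\langle(\lambda R_+)^{m+4}\rangle\le C\langle(\lambda R_+)^{m+3}\rangle+o(1),
$$

with $C$ independent of $m$. By Hölder's inequality,

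$$
\limsup_{N\to\infty}\,\langle(r\ln N)^{m+4}\rangle\le C^{m+4}.\tag{20}
$$

Equations (14), (19) and (20) show that $\Delta_N\asymp1/\ln N$. They also show that every limit law of $\sqrt{\ln N}\,(x-x^*)$ has compact support and no atom at zero.

Finally, (1) applied to $x$ gives $\langle X\rangle=O(1/N)$. The linearization of $X$ at $x^*$ is invertible, so $|\mathbb Ex-x^*|=O(1/\ln N)$. The limit laws are therefore centered, and the total variance is $(1+o(1))\Delta_N$. This proves Theorem 2(b).

*In conclusion,* global stability of a mixed equilibrium implies no power law for the finite-size fluctuations of a matrix game, even when the replicator dynamics itself converges at a power-law rate. In our example, $N$ individuals fluctuate as widely as an independent sample of about $\ln N$ individuals. Negative semidefiniteness restores a power-law bound, but its exponent can be exponentially small in the number of strategies.

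Both constructions are necessarily nongeneric, since exponential stability gives the usual $1/N$ law. We have not determined the least number of strategies that permits logarithmic decay, nor whether still slower decay occurs in some matrix game.

---

[1] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

[2] M. A. Nowak, A. Sasaki, C. Taylor, and D. Fudenberg, Nature **428**, 646 (2004).

[3] J. C. Claussen and A. Traulsen, Phys. Rev. E **71**, 025101(R) (2005).

[4] A. Traulsen, J. C. Claussen, and C. Hauert, Phys. Rev. E **74**, 011901 (2006).

[5] M. Harper and D. Fryer, arXiv:1311.0941; D. Braha and M. A. M. de Aguiar, arXiv:2607.06732.

[6] M. Benaïm and J. W. Weibull, Econometrica **71**, 873 (2003); M. Benaïm and J.-Y. Le Boudec, arXiv:1111.5710.

[7] M. F. Norman, Ann. Probab. **2**, 1065 (1974).

[8] L. Ying, Stochastic Systems **8**, 126 (2018); N. Gast, Proc. ACM Meas. Anal. Comput. Syst. **1**, 17 (2017).

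[9] Y. Li and Y. Yi, arXiv:1601.00714.

[10] R. S. Ellis and C. M. Newman, Z. Wahrsch. Verw. Gebiete **44**, 117 (1978).

[11] R. M. May and W. J. Leonard, SIAM J. Appl. Math. **29**, 243 (1975); F. H. Busse and K. E. Heikes, Science **208**, 173 (1980); J. Guckenheimer and P. Holmes, Math. Proc. Cambridge Philos. Soc. **103**, 189 (1988).

[12] E. Stone and P. Holmes, SIAM J. Appl. Math. **50**, 726 (1990); Y. Bakhtin, Probab. Theory Relat. Fields **150**, 1 (2011).

[13] M. V. Gasanov, arXiv:2612.28914.

[14] L. Brenig, Phys. Lett. A **133**, 378 (1988); B. Hernández-Bermejo and V. Fairén, Math. Biosci. **140**, 1 (1997); G. P. Andrade, R. Frongillo, and G. Piliouras, in *Proceedings of the 34th Conference on Learning Theory* (2021).

[15] J. Hofbauer and W. H. Sandholm, J. Econ. Theory **144**, 1665 (2009).

[16] S. Łojasiewicz, Studia Math. **18**, 87 (1959).

[17] P. Poláčik, J. Differential Equations **119**, 24 (1995).

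[18] M. Haragus and G. Iooss, *Local Bifurcations, Center Manifolds, and Normal Forms in Infinite-Dimensional Dynamical Systems* (Springer, 2011), Chap. 2; J. Carr, *Applications of Centre Manifold Theory* (Springer, 1981).

[19] L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua, *Methods of Qualitative Theory in Nonlinear Dynamics, Part I* (World Scientific, 1998), Chap. 5.
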